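# A short proof of the boundary value problem for the Mercer features of unanchored Sobolev kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarazin, Marrel, Da Veiga and Chabridon showed that, for the uniform distribution on $[0,1]$ and any integer $r\ge1$, the eigenfunctions with positive eigenvalue of the centered unanchored Sobolev kernel of order $r$ are the solutions of an explicit boundary value problem of order $2r$. This paper gives a short and self-contained proof of their theorem. The unknown function is written as a periodic primitive plus a combination of Bernoulli polynomials. The eigenvalue equation and the boundary conditions then impose the same constraints on the coefficients, so one comparison proves both implications. The cosine expansion for $r=1$ and the eigenvalue equation for $r=2$ follow. A direct proof is also given for the explicit orthonormal basis that the same authors found in the associated Hilbert space.

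**2020 Mathematics Subject Classification.** 34B05, 42A16, 46E22, 47G10.

**Keywords and phrases:** Sobolev kernels, Mercer features, Bernoulli polynomials, boundary value problems.

## 1. Introduction

### 1.1. Feature maps in sensitivity analysis

The Hilbert-Schmidt independence criterion (HSIC) measures the influence of an input on an output by adding up squared covariances between transformations of the two variables. These transformations are the features of the chosen kernels. The ANOVA decomposition of the HSIC [2] requires input kernels of a special form, and the unanchored Sobolev kernels are the usual choice. Their features therefore determine which dependence patterns the resulting indices detect.

### 1.2. Unanchored Sobolev kernels

Fix an integer $r\ge1$. Let $B_n$ be the $n$-th Bernoulli polynomial and put $b_n:=B_n/n!$. The unanchored Sobolev kernel of order $r$ on $[0,1]$ is $K^r_{\rm Sob}=1+k^r_{\rm Sob}$, where

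$$k^r_{\rm Sob}(x,y):=\sum_{j=1}^r b_j(x)\,b_j(y)+(-1)^{r+1}\,b_{2r}(|x-y|). \tag{1.1}$$

The Mercer features of the centered kernel $k^r_{\rm Sob}$ are the suitably scaled eigenfunctions of the operator

$$[Tf](x):=\int_0^1k^r_{\rm Sob}(x,y)\,f(y)\,\mathrm dy,\qquad f\in \mathrm L^2([0,1]).$$

The central theorem of Sarazin, Marrel, Da Veiga and Chabridon [12, Theorem 6.3] identifies the equation $T\phi=\lambda\phi$, for $\lambda>0$, with a boundary value problem. It is restated below as Theorem 3.1. For $r=1$, it yields the cosine expansion of Dick, Nuyens and Pillichshammer [3]. For $r\ge2$, it leads to transcendental equations, so [12] supplements it with an explicit feature map that is not $\mathrm L^2$-orthogonal.

### 1.3. Earlier proofs and contribution

The only proof of the theorem that I know in the literature is that of [12, Appendices F.2 and F.3]. It treats the two implications separately. The first differentiates a split integral $2r$ times. The second transforms three families of integrals by iterated integration by parts, and then checks that $r$ residual coefficients cancel.

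The shortest alternative that I know is the variational method relating reproducing kernels to Green functions. This relation is studied by Fasshauer and Ye [4], by Karvonen, Santin and Wenzel [7] at first order, and by Raket [11, Theorem 2.1] at all orders. To use it here, one must first know that Eq. (1.1) reproduces the unanchored inner product [5, Section 2.3.3]. One then passes to a weak eigenvalue equation, proves that its solutions are regular, applies Green's identity of order $r$, and varies the boundary data of the test functions. Nazarov [10, Theorem 3.1] gives another related method, which follows boundary conditions through successive integrations and centerings of a kernel.

The proof below needs no reproducing property, weak formulation or Green's identity, and no differentiation under the integral sign. Its only analytic ingredient is the termwise integration of Fourier series. The rest is a comparison of the coefficients of two polynomials.

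The tools are classical:

- Writing a function as a combination of Bernoulli polynomials plus a periodic remainder is the Lanczos representation [8, 9], a form of the Euler-Maclaurin formula. It also underlies the spline kernels of Craven and Wahba [1].
- The last term of Eq. (1.1) is the generalized Green function of the periodic problem [6]. Its Fourier series is used in [12, Section 7] to build the explicit feature map.
- Two inverses of $\mathrm d^{2r}/\mathrm dx^{2r}$ differ by polynomials. Raket [11] exploits this with clamped conditions and Hermite polynomials.

The contribution is to observe that, in the Lanczos representation, the two sides of the theorem become the same list of equations.

### 1.4. Organization of the document

Section 2 expresses $T$ through periodic primitives. Section 3 proves the main theorem and applies it to $r\in\{1,2\}$. Section 4 treats the explicit feature map, and Section 5 concludes. The complete proof of the main theorem consists of Sections 2 and 3.1.

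## 2. Periodic primitives and Bernoulli polynomials

This section derives the one formula on which the proof rests. As in [12], $u^{[p]}$ denotes the $p$-th derivative of $u$. We also write

$$\Delta_pu:=u^{[p]}(1)-u^{[p]}(0).$$

### 2.1. Basic reminders

Let $f\in\mathrm L^2([0,1])$ have Fourier coefficients $\hat f(k):=\int_0^1f(y)\,e^{-2\pi iky}\,\mathrm dy$. Its *periodic primitives* are

$$F_n(x):=\sum_{k\ne0}\frac{\hat f(k)}{(2\pi ik)^n}\,e^{2\pi ikx},\qquad n\ge0. \tag{2.1}$$

Thus $F_0=f-\int_0^1f$ in $\mathrm L^2$. For $n\ge1$, the series converges absolutely and uniformly by the Cauchy-Schwarz inequality. Hence $F_n$ is continuous, has zero mean and satisfies $F_n(0)=F_n(1)$. Termwise integration shows that $F_n$ is a primitive of $F_{n-1}$.

The polynomials $b_n$ are characterized by $b_0=1$ and, for $n\ge1$, by $b_n'=b_{n-1}$ and $\int_0^1b_n=0$. In particular, $b_n$ has degree $n$, and

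$$\Delta_p\,b_j=\int_0^1b_j^{[p+1]}=\delta_{j,p+1}\qquad(j,p\ge0). \tag{2.2}$$

The function $b_1(x)=x-\frac12$ has Fourier coefficients $-1/(2\pi ik)$ for $k\neq0$, and its successive zero-mean primitives are $b_2,b_3,\dots$ So Eq. (2.1) gives the classical expansion

$$b_n(x)=-\sum_{k\ne0}\frac{e^{2\pi ikx}}{(2\pi ik)^n}, \tag{2.3}$$

valid in $\mathrm L^2$ for $n=1$ and uniformly on $[0,1]$ for $n\ge2$.

### 2.2. Action of the integral operator

**Lemma 2.1.** *For any $f\in\mathrm L^2([0,1])$,*

$$Tf=(-1)^r\,F_{2r}+\sum_{j=1}^r(-1)^{j+1}\,F_j(0)\,b_j. \tag{2.4}$$

*Proof.* For $n=2r$, the series in Eq. (2.3) is an even function on $\mathbb R$, so its value at $x-y$ is $b_{2r}(|x-y|)$. Integrating Eq. (2.3) termwise against $f$ therefore gives

$$\int_0^1b_{2r}(|x-y|)\,f(y)\,\mathrm dy=-F_{2r}(x),\qquad 
\int_0^1b_j\,f=-\sum_{k\ne0}\frac{\hat f(-k)}{(2\pi ik)^j}=(-1)^{j+1}F_j(0).$$

Together with Eq. (1.1), these identities give Eq. (2.4). $\square$

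**Example 2.2.** For $f=b_1$, one has $F_n=b_{n+1}$. With $r=2$, the lemma gives $Tb_1=b_5+\frac1{12}b_1$, which is Eq. (5.4) of [12].

## 3. Mercer features by comparison of coefficients

Section 3.1 proves the equivalence at every order. Section 3.2 examines the first two orders.

### 3.1. Equivalence of the eigenvalue problem and the boundary value problem

An element of $\mathrm L^2([0,1])$ is identified with its continuous representative when it has one.

**Theorem 3.1** ([12, Theorem 6.3 and Proposition 6.1]). *Let $r\ge1$, $\phi\in\mathrm L^2([0,1])$ and $\lambda>0$. The following are equivalent.*

*(i) $T\phi=\lambda\phi$.*

*(ii) $\phi$ belongs to $\mathrm C^{2r}([0,1])$ and satisfies*

$$\lambda\,\phi^{[2r]}+(-1)^{r+1}\phi=0\quad\text{with}\quad
\begin{cases}
\phi^{[r]}(0)=\phi^{[r]}(1)=0,\\
(-1)^{r+p}\big(\phi^{[p]}(1)-\phi^{[p]}(0)\big)=\phi^{[2r-p-1]}(0), & 0\le p\le r-2,\\
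\phi^{[2r-p-1]}(0)=\phi^{[2r-p-1]}(1), & 0\le p\le r-2.
\end{cases}$$

*When they hold, $\phi\in\mathrm C^\infty([0,1])$.*

*Proof.* The boundary conditions can be regrouped as

$$\Delta_p\phi=0\quad(r\le p\le2r-1), \tag{A}$$

$$\phi^{[r]}(0)=0,\qquad \phi^{[2r-p-1]}(0)=(-1)^{r+p}\Delta_p\phi\quad(0\le p\le r-2). \tag{B}$$

Let $\Phi_n$ be the periodic primitives of $\phi$.

*A common form.* Each of (i) and (ii) implies that $\phi$ is a $\mathrm C^{2r}$ solution of the differential equation and that, for some constants $a_j$,

$$\lambda\phi=(-1)^r\,\Phi_{2r}+\sum_{j=1}^{2r}a_j\,b_j. \tag{3.1}$$

- Under (i), Lemma 2.1 gives Eq. (3.1). Hence $\phi$ is continuous with zero mean, so $\Phi_{2r}\in\mathrm C^{2r}$ and $\Phi_{2r}^{[2r]}=\phi$. The polynomial part has degree at most $r$, and the differential equation follows.
- Under (ii), integrating the differential equation and using $\Delta_{2r-1}\phi=0$ gives $\int_0^1\phi=0$. Then $\lambda\phi-(-1)^r\Phi_{2r}$ has zero mean and its derivative of order $2r$ vanishes. It is therefore a combination of $b_1,\dots,b_{2r-1}$.

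We may thus assume this common form, and it remains to show that (i) is equivalent to (A) and (B) together. Compare Eq. (3.1) with Eq. (2.4). Since the $b_j$ are linearly independent, (i) holds if and only if

$$a_j=0\quad(r<j\le2r), \tag{A$'$}$$

$$a_j=(-1)^{j+1}\,\Phi_j(0)\quad(1\le j\le r). \tag{B$'$}$$

*(A′) is equivalent to (A).* Apply $\Delta_p$ to Eq. (3.1). Since $\Phi_{2r-p}(0)=\Phi_{2r-p}(1)$, Eq. (2.2) leaves

$$a_{p+1}=\lambda\,\Delta_p\phi\qquad(0\le p\le2r-1), \tag{3.2}$$

which proves the claim.

*Given (A′), (B′) is equivalent to (B).* The polynomial part of Eq. (3.1) now has degree at most $r$. For $1\le j\le r$, differentiating $2r-j$ times at $0$ gives

$$\lambda\,\phi^{[2r-j]}(0)=(-1)^r\,\Phi_j(0)+\delta_{j,r}\,a_r.$$

The $j$-th equation of (B′) is therefore equivalent to

$$\lambda\,\phi^{[2r-j]}(0)=\big[(-1)^{r+j+1}+\delta_{j,r}\big]\,a_j.$$

For $j=r$, the bracket vanishes and this reads $\phi^{[r]}(0)=0$. For $j=p+1<r$, Eq. (3.2) turns it into $\phi^{[2r-p-1]}(0)=(-1)^{r+p}\Delta_p\phi$. These are the equations (B), so the equivalence is proved.

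Finally, iterating $\phi^{[2r]}=(-1)^r\phi/\lambda$ gives $\phi\in\mathrm C^\infty([0,1])$. $\square$

**Remark 3.2.** Requiring $\phi\in\mathrm C^{2r}$ in (ii) loses nothing. If $\phi\in\mathrm L^2$ solves the differential equation in the sense of distributions, then $\phi^{[2r]}\in\mathrm L^2$. Hence $\phi$ is continuous on $[0,1]$, and so is its multiple $\phi^{[2r]}$.

### 3.2. Application to the orders $r=1$ and $r=2$

**Corollary 3.3** ([3, Lemma 1], [12, Theorem 5.1]). *For $r=1$, the positive eigenvalues of $T$ are the numbers $1/(k\pi)^2$ with $k\ge1$. They are simple, with normalized eigenfunctions $c_k(x):=\sqrt2\cos(k\pi x)$. The null space of $T$ consists of the constants, and*

$$k^1_{\rm Sob}(x,y)=\sum_{k\ge1}\frac{c_k(x)\,c_k(y)}{(k\pi)^2}\qquad(x,y\in[0,1]).$$

*Proof.* The boundary value problem is $\lambda\phi''+\phi=0$ with $\phi'(0)=\phi'(1)=0$. The condition at $0$ makes $\phi$ a multiple of $\cos(x/\sqrt\lambda)$. For $\phi\ne0$, the condition at $1$ means that $1/\sqrt\lambda=k\pi$ for some $k\geq1$. Lemma 2.1 gives $T1=0$, and $\{1,c_1,c_2,\dots\}$ is an orthonormal basis of $\mathrm L^2([0,1])$, which determines the null space. The two sides of the expansion are continuous kernels whose integral operators agree on this basis, so they coincide. $\square$

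**Corollary 3.4.** *Let $r=2$, $\lambda>0$ and $t:=\frac12\lambda^{-1/4}$. Put $P_\pm:=\cosh t\,\sin t\pm\sinh t\,\cos t$. Then $\lambda$ is an eigenvalue of $T$ if and only if*

$$P_+\,\big(2t^3P_--\sinh t\,\sin t\big)=0. \tag{3.3}$$

*Proof.* Put $z:=2x-1$. The solutions of $\lambda\phi^{[4]}=\phi$ with $\phi''(0)=\phi''(1)=0$ are

$$\phi(x)=\alpha\,\big[\cos t\,\cosh(tz)+\cosh t\,\cos(tz)\big]+\beta\,\big[\sin t\,\sinh(tz)+\sinh t\,\sin(tz)\big].$$

At $z=\pm1$, one has $\phi^{[3]}=8t^3(\pm\alpha P_++\beta P_-)$. Moreover, $\Delta_0\phi=4\beta\sinh t\,\sin t$. The remaining conditions $\phi^{[3]}(0)=\phi^{[3]}(1)=\Delta_0\phi$ thus become $\alpha P_+=0$ and $\beta\,(2t^3P_--\sinh t\,\sin t)=0$. They have a solution $(\alpha,\beta)\neq(0,0)$ exactly when Eq. (3.3) holds. $\square$

**Remark 3.5.** Eq. (3.3) is a factored form of the determinant equation in [12, Section 6.2]. The statement in [12] that the Mercer features have no closed form for $r\ge2$ refers to such transcendental equations. It is not formulated there as a formal impossibility theorem, and none is claimed here.

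## 4. An explicit feature map at every order

The explicit basis of [12, Proposition 7.3 and Section 7.2.4] is obtained there from a direct sum of reproducing kernel Hilbert spaces and a general theorem on $\ell^2$-linearly independent features. It can also be read off the inner product, in the spirit of the classical constructions [1, 5].

Let $\mathcal H^r_{\rm Sob}$ be the space of functions $h\in\mathrm C^{r-1}([0,1])$ such that $h^{[r-1]}$ is absolutely continuous and $h^{[r]}\in\mathrm L^2$, with the inner product

$$\langle h_1,h_2\rangle:=\sum_{j=0}^{r-1}\Big(\int_0^1h_1^{[j]}\Big)\Big(\int_0^1h_2^{[j]}\Big)+\int_0^1h_1^{[r]}\,h_2^{[r]}.$$

Consider the system

$$\mathcal G:=\{b_0,\dots,b_r\}\cup\left\{\frac{\sqrt2\cos(2\pi kx)}{(2\pi k)^r},\ \frac{\sqrt2\sin(2\pi kx)}{(2\pi k)^r}\ :\ k\ge1\right\}.$$

**Theorem 4.1.** *For any $r\ge1$, $\mathcal G$ is an orthonormal basis of $\mathcal H^r_{\rm Sob}$, and this space has the reproducing kernel*

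$$K^r_{\rm Sob}(x,y)=\sum_{g\in\mathcal G}g(x)\,g(y). \tag{4.1}$$

*Moreover, $\mathcal G$ is $\ell^2$-linearly independent: if $(\gamma_g)$ is square summable and $\sum_g\gamma_g\,g$ vanishes at every point, then all $\gamma_g$ are zero.*

*Proof.* Define

$$U:\mathcal H^r_{\rm Sob}\to\mathbb R^r\oplus\mathrm L^2([0,1]),\qquad Uh:=\Big(\int_0^1h,\ \dots,\ \int_0^1h^{[r-1]}\ ;\ h^{[r]}\Big).$$

This map is bijective, because an integrable function has exactly one primitive with a prescribed mean. It preserves inner products by definition. It sends $b_0,\dots,b_{r-1}$ to the canonical basis of $\mathbb R^r$. Up to signs and order, it sends the other members of $\mathcal G$ to the Fourier basis $1,\sqrt2\cos(2\pi kx),\sqrt2\sin(2\pi kx)$ of $\mathrm L^2$. Hence $\mathcal H^r_{\rm Sob}$ is a Hilbert space with orthonormal basis $\mathcal G$.

Eq. (4.1) follows from Eq. (1.1) and Eq. (2.3), since

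$$(-1)^{r+1}b_{2r}(|x-y|)=2\sum_{k\ge1}\frac{\cos(2\pi k(x-y))}{(2\pi k)^{2r}}.$$

Any absolutely continuous $v$ satisfies $\|v\|_\infty\le|\int_0^1v|+\|v'\|_{\mathrm L^1}$. Applying this to $h,\dots,h^{[r-1]}$ and using the Cauchy-Schwarz inequality gives $\|h\|_\infty\le\sqrt{r+1}\,\|h\|$. So convergence in $\mathcal H^r_{\rm Sob}$ implies pointwise convergence, and evaluation at $y$ has a Riesz representative. Its coordinate along $g$ is $g(y)$, so it equals $K^r_{\rm Sob}(\cdot,y)$.

Finally, a series $\sum_g\gamma_g\,g$ with square-summable coefficients converges in $\mathcal H^r_{\rm Sob}$ to its pointwise sum. If that sum is zero, then $\sum_g\gamma_g^2=0$. $\square$

## 5. Conclusion

The operator $T$ takes a periodic primitive of order $2r$, up to sign, and adds a polynomial of degree at most $r$. This accounts for all $2r$ boundary conditions of [12]. The $r$ conditions (A) bound the degree of the polynomial, and the $r$ conditions (B) fix its coefficients. The argument is specific to kernels of this shape, whereas the variational method covers many more. For the unanchored Sobolev kernels, it proves both implications at every order directly from Eq. (1.1).
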